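# What Replaces $d\log H$ in Policy Search for Stochastic Stopping Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy search on full trajectories learns to stop with sample complexity proportional to $d\log H$, where $d$ is the VC-dimension of the policy class and $H$ is the horizon. We ask what the horizon costs when policies halt at random. Let $d(s)$ be the largest number of histories at which the class can independently vary its halting probabilities by a factor of $e^s$. We prove that, beyond the complexity of a single decision, the cost is $d(1)+d(2)+\dots+d(\lfloor\ln H\rfloor)$. This is tight up to an absolute constant for every possible sequence $d(1),d(2),\dots$. We also obtain the minimax rates for noisy linear threshold rules. Their sample complexity is independent of $H$ under logistic noise, and grows as $\log H$ under Gaussian noise.

## 1 Introduction

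Deciding when to buy a ticket, exercise an option or end a tutoring session is an optimal stopping problem: an agent watches a process and picks a moment to halt. If the law of the process is unknown, the policy must be learned from data. Goel, Dann and Brunskill [2017] observed that a trajectory run to the horizon $H$ can be replayed under every stopping policy. Building on Kearns et al. [1999], they showed that $O((d\log H+\log(1/\delta))/\epsilon^2)$ such trajectories evaluate all deterministic policies in a class of VC-dimension $d$. The same product $d\log H$ arises in multiple-instance learning with bags of size $H$ [Sabato and Tishby, 2012].

Gradient methods, however, search over stochastic stopping policies [Becker et al., 2019; Guan and Mišić, 2022]. Goel et al. note in a footnote that their bound extends to these as in Kearns et al. That route replaces $d$ by the pseudo-dimension. It keeps the factor $\log H$, and it is vacuous for norm-bounded classes in infinite dimension. Guan and Mišić give Rademacher bounds specific to logistic linear policies. For general classes, vector contraction inequalities cost a power of $H$ [Maurer, 2016; Foster and Rakhlin, 2019]. Sup-norm covers [Alon et al., 1997; Rudelson and Vershynin, 2006], used for attention models by Edelman et al. [2022], charge a factor of at least $\log H$ to the dimension at fine scales.

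In this paper we determine which part of a stochastic policy class pays for the horizon. The factor $\log H$ turns out to count the orders of magnitude between the halting probabilities $1/H$ and $1$. Each order of magnitude has its own dimension, and these dimensions add. For deterministic policies they all equal $d$, which recovers $d\log H$. For stochastic policies they can decay, and the factor $\log H$ can shrink to $\log\log H$ or to a constant. Our upper bound has no further logarithmic factors, and a matching lower bound holds for all algorithms that learn from full trajectories.

## 2 Problem Formulation

An unknown process generates a full trajectory $x=(o_1,\dots,o_H)$, with $H\ge2$. Halting after the history $h_t=(o_1,\dots,o_t)$ yields a known return $r(h_t)\in[0,1]$. A policy $\pi$ that reaches $h_t$ with $t<H$ halts there with probability $\pi(h_t)$, and every policy halts at time $H$. For $a\in[0,1]^M$ and $r\in\mathbb R^{M+1}$, put

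$$g(a;r)=r_1+\sum_{t=1}^M(r_{t+1}-r_t)\prod_{s\le t}(1-a_s). \tag{1}$$

The expected return of $\pi$ on $x$ is $G_\pi(x)=g\big((\pi(h_t))_{t<H};(r(h_t))_{t\le H}\big)$, and the value of $\pi$ is $V_\pi=\mathbb E\,G_\pi(x)$. We are given a policy class $\Pi$, and assume that suprema over it are measurable. The *shortfall* of a learned policy $\hat\pi$ is $\sup_{\pi\in\Pi}V_\pi-\mathbb E V_{\hat\pi}$.

We say that $\Pi$ *shatters $h^1,\dots,h^m$ at scale $\gamma>0$* if there are levels $b_1,\dots,b_m>0$ such that, for every $I\subseteq[m]$, some $\pi\in\Pi$ satisfies

$$\pi(h^i)\ge b_i\quad(i\in I),\qquad \pi(h^i)\le e^{-\gamma}b_i\quad(i\notin I).$$

Let $d(\gamma)$ be the largest such $m$. This is the fat-shattering dimension of $\ln\pi$, and it is nonincreasing in $\gamma$. Define

$$D=\sum_{s=1}^{\lfloor\ln H\rfloor}d(s).$$

We also need the complexity of a single decision. With independent uniform signs $\sigma_i$, the Rademacher complexity of a function class $\mathcal F$ is

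$$\mathfrak R_n(\mathcal F)=\sup_{z_1,\dots,z_n}\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(z_i).$$

A *test* is a pair $z=(h,b)$ with $0<b\le1$, and we set $\pi(z)=\min\{1,\pi(h)/b\}$. Let $\rho_n$ be the Rademacher complexity of $\Pi$ as a class of functions on tests. If $\Pi$ has pseudo-dimension $d$, then $\rho_n\le C\sqrt{d/n}$ by the standard chaining bound. Throughout, $C$ and $c$ denote positive absolute constants.

## 3 Policy Search with Stochastic Policies

We analyze the GFSE method of Goel et al., with each policy's coin flips averaged out as in Guan and Mišić.

> **Algorithm 1.** Gather $n$ independent full trajectories $x_1,\dots,x_n$. Search $\Pi$ for a maximizer of $\hat V_\pi=\frac1n\sum_iG_\pi(x_i)$. Execute that policy.

The analysis rests on thinning, a simulation device of Lewis and Shedler [1979]. Suppose we know upper bounds $b_t$ on the halting probabilities $a_t$ along a trajectory. We can then select step $t$ with probability $b_t$, and halt at a selected step with probability $a_t/b_t$. The halting time has the same law, but the policy is consulted only about $\sum_tb_t$ times.

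We show that $O(d(c\ln M)\ln M)$ bits about a policy yield upper bounds good enough to shorten the horizon from $M$ to $\sqrt M$. Repeating this step reduces the horizon to a constant, and the costs sum to $O(D)$.

## 4 Theoretical Analysis

Our main result is that the uniform estimation error is of order $\rho_n+\sqrt{D/n}$. We first construct the upper bounds needed for thinning, then control the trajectories on which they fail, and then iterate.

Fix $n$. Since there are finitely many sign vectors, and $\rho_n$ and $d(\gamma)$ can only decrease on subclasses, we may assume $\Pi$ is finite when bounding Rademacher complexity.

An *instance of length $M$* has $n$ rows. Row $i$ consists of tests $z_{i1},\dots,z_{iM}$ and returns $r_i\in[0,1]^{M+1}$. Write $a_{it}=\pi(z_{it})$, leaving $\pi$ implicit, and put

$$Z=\max_{\pi\in\Pi}\sum_i\sigma_i\,g(a_i;r_i).$$

By (1), a short row can be padded with arbitrary tests if its last return is repeated. Call a finite set $T\subset\mathbb R^n$ *$A$-regular* if $\mathbb E\max_{y\in T}\sum_{i\in I}\sigma_iy_i\le A\sqrt{|I|}$ for every $I\subseteq[n]$. Put $K=2\rho_n\sqrt n$. We use four known facts.

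**(F1)** For $m\le n$, we have $m\,\mathfrak R_m(\mathcal F)\le2\sqrt{mn}\,\mathfrak R_n(\mathcal F)$. To see this, repeat each of $m$ points $k=\lfloor n/m\rfloor$ times, and apply Jensen's inequality and Khintchine's bound $\mathbb E|\sigma_1+\dots+\sigma_k|\ge\sqrt{k/2}$.

**(F2)** [Maurer, 2016] If each $\phi_i$ is $\Lambda$-Lipschitz in the Euclidean norm, then

$$\mathbb E\sup\sum_i\sigma_i\phi_i(a_i)\le\sqrt2\,\Lambda\,\mathbb E\sup\sum_{i,t}\sigma_{it}a_{it},$$

where both suprema run over the same arbitrary set of arrays $a$. Together with (F1), this has the following consequence for an instance of length $M$. If each $\phi_i$ is $\Lambda$-Lipschitz in every coordinate, then $\{(\phi_i(a_i))_i:\pi\in\Pi\}$ is $\sqrt2\Lambda M^{3/2}K$-regular.

**(F3)** [Boucheron et al., 2013, Chapter 6] Write $\mathcal E_\tau(Y)=\tau\ln\mathbb Ee^{Y/\tau}$ for $\tau>0$. If $Y=\max_{y\in T}\langle\sigma,y\rangle$ and $\|y\|_2\le R$ on $T$, then $\mathcal E_\tau(Y)\le\mathbb EY+CR^2/\tau$. Hence the expected maximum of $N$ such variables exceeds their largest mean by at most $CR\sqrt{\ln N}$.

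**(F4)** [Mendelson and Vershynin, 2003; see Rudelson and Vershynin, 2006, (2.10)] For $0<t<1/2$, a set $T\subseteq[0,1]^n$ has a $t$-net in the norm $(\frac1n\sum_i|y_i|^8)^{1/8}$ whose size has logarithm at most $Cv\ln(1/t)$. Here $v$ is the largest number of coordinates that $T$ shatters with additive gap $ct$. If $T$ is $A$-regular, then $v\cdot ct/2\le A\sqrt v$, so $v\le CA^2/t^2$.

Our first lemma is the counting argument of Alon et al. [1997], in the separating-tree form of Mendelson and Vershynin [2003]. Consider a finite set $Q$ of questions, which each policy answers *yes*, answers *no*, or leaves unanswered. A set of policies shatters $Q'\subseteq Q$ if it realizes every yes/no pattern on $Q'$. A question *splits* a set of policies if all members answer it and both answers occur. A set $S$ is *splittable by $Q$* if every subset of $S$ with at least two members is split by a question in $Q$.

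**Lemma 1.** *If $S$ is splittable by $Q$ and shatters no $v+1$ questions, then $|S|\le\sum_{j\le v}\binom{|Q|}{j}$.*

*Proof.* We show by induction that a nonempty splittable $S$ shatters at least $|S|$ subsets of $Q$. A singleton shatters the empty set. Otherwise, let $q$ split $S$ into $S_+$ and $S_-$, both of which are splittable. A set shattered by either part omits $q$ and is shattered by $S$. If both parts shatter $Q'$, then $S$ also shatters $Q'\cup\{q\}$. So $S$ shatters at least $|S_+|+|S_-|$ sets. ∎

Let $\kappa\ge16$ be an integer, and put

$$L=\kappa^8,\qquad M=\kappa^{16},\qquad\beta=M^{-24}.$$

In an instance of length $M$, a policy is *alive* at $(i,t)$ if $\sum_{s<t}a_{is}\le\kappa$. An *envelope* is an $n\times M$ array $\nu$ with entries in $\{1,\kappa^{-1},\dots,\kappa^{-16}\}$ and row sums at most $129\kappa^4$. It *holds* for $\pi$ in row $i$ if $a_{it}\le\nu_{it}$ whenever $\pi$ is alive at $(i,t)$. It *fits* $\pi$ if it fails to hold in at most $3\beta n$ rows.

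The next lemma is the central step. Its proof is in the spirit of the halving algorithm [Littlestone, 1988]: every violation of an envelope will divide a potential by $\kappa$.

**Lemma 2.** *For every instance of length $M$ there are weights $w_\nu\ge0$ on envelopes such that*

$$\sum_{\nu\text{ fits }\pi}w_\nu\ge1\quad\text{for all }\pi\in\Pi,\qquad\ln\sum_\nu w_\nu\le C\,d(\ln\kappa)\ln\kappa.$$

*Proof.* For $1\le j\le16$, a policy answers question $q=(i,t,j)$ *yes* if $a_{it}>\kappa^{-j}$, and *no* if $a_{it}\le\kappa^{-j-1}$. If $z_{it}=(h,b)$, these answers imply $\pi(h)\ge b\kappa^{-j}$ and $\pi(h)\le b\kappa^{-j-1}$ respectively. So $\Pi$ shatters at most $v=d(\ln\kappa)$ questions.

For $P\subseteq\Pi$ and a set $R$ of rows, let $\lambda(P,R)$ be the largest size of a subset of $P$ that is splittable by the questions of those rows. Let $P_{itj}$ consist of the members of $P$ that are alive at $(i,t)$ and answer yes to $(i,t,j)$.

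*Step 1: a counting inequality.* We claim that

$$\sum_t\lambda(P_{itj},R)\le4\kappa^{j+2}\,\lambda(P,R\cup\{i\}). \tag{2}$$

Choose sets $S_t\subseteq P_{itj}$ attaining the terms on the left. Mark each $t$ independently with probability $1/(2\kappa^{j+2})$. For marked $t$, let $S'_t$ consist of the members of $S_t$ that answer no to $(i,s,j)$ for all marked $s<t$. For unmarked $t$, let $S'_t$ be empty.

A policy alive at $(i,t)$ fails to answer no at no more than $\kappa^{j+2}$ earlier steps. With probability at least $1/2$, none of those steps is marked. Hence $\mathbb E|S'_t|\ge|S_t|/(4\kappa^{j+2})$.

For marked $t$, members of $S'_t$ answer yes to $(i,t,j)$ and members of later sets answer no. Thus the sets $S'_t$ are disjoint. Their union is splittable using the rows $R\cup\{i\}$. Indeed, a subset lying within one $S'_t$ can be split using $R$. Any other subset is split by $(i,t,j)$, where $S'_t$ is the first set it meets. Taking expectations proves (2).

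*Step 2: a potential bounded independently of $n$.* Let $R$ be the set of values of $N$ independent uniformly random rows, where $\Pr(N=k)=\beta(1-\beta)^k$ for $k\ge0$. Define

$$\Phi(P)=\mathbb E\,\lambda(P,R),\qquad\Phi_i(P)=\mathbb E\,\lambda(P,R\cup\{i\})\ge\Phi(P).$$

If $P$ is nonempty, then $\Phi(P)\ge1$. Each row has $16M$ questions, and $\mathbb EN^j\le j!\,\beta^{-j}$ because $\Pr(N\ge x)\le e^{-\beta x}$. Lemma 1 therefore gives

$$\Phi(\Pi)\le\sum_{j\le v}(16M/\beta)^j\le(32M/\beta)^v\le\kappa^{416v}. \tag{3}$$

Adding one random row to $R$ shifts $N$ by one. Consequently

$$\frac1n\sum_i\Phi_i(P)\le\frac{\Phi(P)}{1-\beta}\le(1+2\beta)\Phi(P).$$

Call row $i$ *good* for a nonempty set $P$ if $\Phi_i(P)\le2\Phi(P)$. Since every $\Phi_i(P)\ge\Phi(P)$, all but at most $2\beta n$ rows are good.

*Step 3: an envelope for $P$.* Call a question $q$ in a good row *heavy* if $\Phi(P_q)>\Phi(P)/\kappa$, and *light* otherwise. Averaging (2) over $R$ shows that a good row has at most $8\kappa^{j+3}$ heavy questions for each $j$. Set

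$$\nu^P_{it}=\max\big(\{1/M\}\cup\{\kappa^{1-j}:(i,t,j)\text{ is heavy}\}\big).$$

Each row sum is at most $1+16\cdot8\kappa^4$, so $\nu^P$ is an envelope.

Suppose $\pi\in P$ is alive at $(i,t)$ in a good row and $a_{it}>\nu^P_{it}$. Then $\kappa^{-j}<a_{it}\le\kappa^{1-j}$ for some $1\le j\le16$. The question $q=(i,t,j)$ must be light, and $\pi\in P_q$. So if $\nu^P$ does not fit $\pi\in P$, then $\pi\in P_q$ for more than $\beta n$ light questions $q$.

*Step 4: the weights.* We show by induction on $k\ge0$ that a nonempty $P$ with $\Phi(P)<\kappa^{k+1}$ can be covered, in the sense of the lemma, with total weight at most $(32M/\beta)^k$.

Give weight $1$ to $\nu^P$. For each light $q$ with $P_q$ nonempty, add the weights covering $P_q$, divided by $\beta n$. By Step 3, this covers $P$. If $k=0$, every light $P_q$ has potential below $1$ and is empty, so the total weight is $1$. If $k\ge1$, there are at most $16Mn$ light questions, and the total is at most

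$$1+(16M/\beta)(32M/\beta)^{k-1}\le(32M/\beta)^k.$$

By (3), we may take $P=\Pi$ and $k=416v$. The total weight is then at most $\kappa^{416^2v}$. ∎

The rows in which an envelope fails depend on the policy. Discarding them would cost order $\beta n$, which is too much for large $n$. We locate them by chaining instead.

**Lemma 3.** *Let $0<\eta\le1/4$. Suppose that, as $\pi$ ranges over a finite set, the vectors $u(\pi)\in[0,1]^n$ and $y(\pi)\in[-1,1]^n$ form two $A$-regular sets. Suppose also that each $u(\pi)$ has at most $3\eta^8n$ nonzero coordinates, and that $y_i(\pi)=0$ unless $u_i(\pi)=1$. Then*

$$\mathbb E\max_\pi\langle\sigma,y(\pi)\rangle\le CA\eta\sqrt n.$$

*Proof.* Put $\eta_k=2^{-k}\eta$ for $k\ge0$. By (F4), the vectors $u(\pi)$ have an $\eta_k^2$-net whose size has logarithm at most $CA^2\eta_k^{-6}$. Let $u^k$ be a net point nearest to $u=u(\pi)$. By Markov's inequality, the set $E_k=\{i:|u^k_i-u_i|>\eta_k\}$ has at most $\eta_k^8n$ elements.

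Let $I_k(\pi)$ be the set of $i$ for which $k$ is the first index with $u_i^k>1-3\eta_k$. Since $E_k$ is empty for large $k$, these disjoint sets cover the support of $y(\pi)$.

An element of $I_0$ lies in $E_0$ or in the support of $u$. For $k\ge1$, an element of $I_k$ satisfies $u^k_i-u^{k-1}_i>3\eta_k=\eta_k+\eta_{k-1}$, so it lies in $E_k\cup E_{k-1}$. Thus $|I_k|\le C\eta_k^8n$ for all $k$.

The set $I_k$ is determined by $u^0,\dots,u^k$, so it takes at most $\exp(CA^2\eta_k^{-6})$ values. Applying regularity to each value, and then (F3), gives

$$\mathbb E\max_\pi\sum_{i\in I_k(\pi)}\sigma_iy_i(\pi)\le C\eta_k^4\sqrt n\,(A+A\eta_k^{-3})\le CA\eta_k\sqrt n.$$

Summing over $k$ completes the proof. ∎

We can now shorten the horizon. Let $W(M,\tau)$ be the supremum of $\mathcal E_\tau(Z)$ over instances of length $M$.

**Lemma 4.** *With $L=\kappa^8$ and $M=\kappa^{16}$, for all $\tau,\tau'>0$,*

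$$W(M,\tau+\tau')\le W(L,\tau)+C(\tau+\tau')\,d(\ln\kappa)\ln\kappa+\frac{CK\sqrt n}{\kappa}+\frac{Cn}{\kappa^2\tau'}.$$

*Proof.* Fix an instance of length $M$ and an envelope $\nu$ that fits some policy. Put $b_{it}=\min\{1,2\nu_{it}\}$. We omit the row index when discussing one row.

*Step 1: thinning.* Select each step $t$ independently with probability $b_t$, and keep the first $L$ selected steps, or all of them if there are fewer. At a kept step, halt with probability $\min\{1,a_t/b_t\}$ and receive $r_t$. If no halt occurs, receive $r_{M+1}$. Let $\bar g(a)$ be the expected return.

If $z_t=(h,b')$, then $\min\{1,a_t/b_t\}$ is the value of $\pi$ on the test $(h,b'b_t)$. So each outcome of the selections gives an instance of length $L$. By Jensen's inequality, $\bar Z_\nu=\max_\pi\sum_i\sigma_i\bar g_i(a_i)$ satisfies

$$\mathcal E_\tau(\bar Z_\nu)\le W(L,\tau). \tag{4}$$

*Step 2: the error in one row.* Let $\psi=g-\bar g$, so $|\psi|\le1$. As a function of $a_t$, $g$ is affine, while $\bar g$ is affine on $[0,b_t]$ and constant on $[b_t,1]$. All these slopes lie in $[-1,1]$. Define subsets of $[0,1]^M$ by

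$$\Omega=\Big\{a:\ a_t\le\nu_t\text{ whenever }\sum_{s<t}a_s\le\kappa\Big\},\qquad\Omega_k=\Big\{a:\ a_t\le b_t\text{ whenever }\sum_{s<t}a_s\le\kappa-k\Big\}.$$

Couple the two procedures using independent uniform variables $U_t$. The original procedure halts at the first $t$ with $U_t\le a_t$. The thinned one selects $t$ if $U_t\le b_t$, and halts at the first kept $t$ with $U_t\le a_t$.

For $a\in\Omega_2$, they agree unless more than $L$ steps are selected, or the original procedure reaches a step with $\sum_{s<t}a_s>\kappa-2$. The number $X$ of selected steps has $\mathbb E2^X\le\exp(258\kappa^4)$. Hence, on $\Omega_2$,

$$|\psi|\le\xi:=2^{-L}\exp(258\kappa^4)+e^{2-\kappa}\le Ce^{-\kappa}.$$

Now take $a\in\Omega_1$. Changing $a_t$ to any value in $[0,b_t]$ gives a point of $\Omega_2$. If $a_t>b_t$, then so does changing it to any value in $[b_t,1]$. In either case the interval has length at least $1/M$, and $\psi$ is affine on it. Therefore $|\partial_t\psi(a)|\le2M\xi$ whenever $a\in\Omega_1$ and $a_t\ne b_t$.

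*Step 3: the error over all rows.* Let $\Delta(a)$ be $3M$ times the $\ell_1$ distance from $a$ to $\Omega$. If $\Delta(a)<3$, then $a\in\Omega_1$, because $b_t\ge\min\{1,\nu_t+1/M\}$. Put

$$u=\min\{1,\Delta\},\qquad\chi=\min\{1,(\Delta-1)_+\},$$

and write $\psi=(1-\chi)\psi+\chi\psi$.

The first term vanishes where $\Delta\ge2$. By Step 2 and the product rule, it is $5M\xi$-Lipschitz in every coordinate. By (F2), its expected Rademacher maximum is at most $CM^{5/2}\xi K\sqrt n\le CK\sqrt n/\kappa$.

The second term vanishes unless $u=1$. Both $\chi\psi$ and $u$ are $5M$-Lipschitz in every coordinate, so they give $CM^{5/2}K$-regular sets. If $\nu$ fits $\pi$, then $u$ is nonzero in at most $3\beta n$ rows. Lemma 3 with $\eta=M^{-3}$ bounds the expected maximum over these policies by $CM^{-1/2}K\sqrt n$.

The same policies satisfy $\sum_i\psi_i(a_i)^2\le(\xi^2+3\beta)n\le Cn/\kappa^2$. By (F3), the variable $Y_\nu=\max_{\pi:\,\nu\text{ fits }\pi}\sum_i\sigma_i\psi_i(a_i)$ satisfies

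$$\mathcal E_{\tau'}(Y_\nu)\le\frac{CK\sqrt n}{\kappa}+\frac{Cn}{\kappa^2\tau'}. \tag{5}$$

*Step 4: combining the envelopes.* Apply the covering property in Lemma 2 to the policy attaining $Z$. This gives

$$e^{Z/(\tau+\tau')}\le\sum_\nu w_\nu\,e^{(\bar Z_\nu+Y_\nu)/(\tau+\tau')},$$

where the sum is over envelopes that fit some policy. Hölder's inequality gives $\mathcal E_{\tau+\tau'}(\bar Z_\nu+Y_\nu)\le\mathcal E_\tau(\bar Z_\nu)+\mathcal E_{\tau'}(Y_\nu)$. The claim follows from (4), (5) and the bound on $\sum_\nu w_\nu$. ∎

**Theorem 1.** *For every class $\Pi$ of stochastic stopping policies and every horizon $H$,*

$$\mathfrak R_n(\{G_\pi:\pi\in\Pi\})\le C\Big(\rho_n+\sqrt{D/n}\Big).$$

*In particular, suppose $\rho_n\le\sqrt{d_0/n}$ for all $n$. Then*

$$n\ge\frac{C}{\epsilon^2}\Big(d_0+\sum_{s=1}^{\lfloor\ln H\rfloor}d(s)+\ln\frac2\delta\Big)$$

*full trajectories ensure, with probability at least $1-\delta$, that $|\hat V_\pi-V_\pi|\le\epsilon$ for all $\pi\in\Pi$.*

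*Proof.* For $j\ge2$, put $\kappa_j=2^{2^j}$, $\gamma_j=\ln\kappa_j$ and $L_j=\kappa_j^8$, so that $L_{j+1}=\kappa_j^{16}$. Let $J\ge2$ be the least index with $L_J\ge H$. After padding, any $n$ full trajectories form an instance of length $L_J$.

Fix $\tau>0$. Set $\tau_2=\tau$ and $\tau_{j+1}=\tau_j+\tau/\kappa_j$, so that every $\tau_j\le2\tau$. Since $L_2$ is an absolute constant, (F2) and (F3) give $W(L_2,\tau)\le CK\sqrt n+Cn/\tau$. Applying Lemma 4 for $j=2,\dots,J-1$, and using $\sum_j1/\kappa_j\le1$, we obtain

$$\mathbb EZ\le W(L_J,\tau_J)\le CK\sqrt n+\frac{Cn}{\tau}+C\tau\sum_{j=2}^{J-1}\gamma_jd(\gamma_j).$$

For these $j$, the intervals $(\gamma_j/2,\gamma_j]$ are disjoint and lie in $[1,\ln H]$. Each contains at least $\gamma_j/4$ integers. Since $d$ is nonincreasing, the last sum is at most $4D$. Taking the infimum over $\tau$ gives $\mathbb EZ\le C(n\rho_n+\sqrt{nD})$, which is the first claim.

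By symmetrization and McDiarmid's inequality, with probability at least $1-\delta$ the uniform error is at most twice this Rademacher complexity plus $\sqrt{\ln(2/\delta)/(2n)}$. The second claim follows. ∎

For deterministic policies, $d(s)=d$ for all $s$, and we recover the bound of Goel et al. At the other extreme, a Rademacher bound on the log-probabilities forces $d(s)$ to decay like $s^{-2}$, and the horizon drops out.

**Corollary 1.** *Let $\ell=\mathfrak R_n(\{\ln(\pi+1/H):\pi\in\Pi\})$. Then $\mathfrak R_n(\{G_\pi:\pi\in\Pi\})\le C\ell$.*

*Proof.* We may assume $\ell<1/2$. Put $\alpha=1+1/H$ and $\pi'=(\pi+1/H)/\alpha$, so that $1-\pi'=(1-\pi)/\alpha$. By (1), $G_\pi$ equals the expected return of $\pi'$ under the returns

$$r'_t=r_1+\sum_{s<t}\alpha^s(r_{s+1}-r_s)=\alpha^{t-1}r_t-\sum_{s<t}(\alpha^s-\alpha^{s-1})r_s\in[-e,e].$$

After rescaling these returns, we apply Theorem 1 to the policies $\pi'$.

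Each test value is a $1$-Lipschitz function of $\ln\pi'$, so $\rho_n\le\sqrt2\ell$ by (F2). Shattering $n$ histories at a scale $s\ge1$ would force $\ell\ge1/2$, so $d(s)<n$. Then (F1) gives $s\,d(s)/2\le2\ell\sqrt{n\,d(s)}$, that is, $d(s)\le16n\ell^2/s^2$. Summing over $s$ yields $D\le Cn\ell^2$. ∎

We turn to lower bounds, which use Assouad's method. A policy *passes* a sequence of observations if it does not halt anywhere on it.

**Lemma 5.** *Let $p_1,\dots,p_m$ be observation sequences of length less than $H$, let $s_1,\dots,s_m$ be numbers, and let $0<\mu\le1$. Suppose that for every $\omega\in\{\pm1\}^m$, some $\pi\in\Pi$ passes each $p_k$ with probability at least $s_k+\mu$ if $\omega_k=1$, and at most $s_k$ if $\omega_k=-1$. Then there is a return function for which every algorithm using $n$ full trajectories has shortfall at least $c\mu^2\min\{1,\sqrt{m/n}\}$ on some process. The algorithm may output policies outside $\Pi$.*

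*Proof.* Put $\zeta=\mu\min\{1/4,\sqrt{m/(32n)}\}$. The process indexed by $\omega$ draws $k$ uniformly and emits $p_k$. It then draws a bit with mean $1/2+\omega_k\zeta$ and displays it, using two reserved observations, until time $H$. The return is $1/2$ before the bit appears and equals the bit afterwards.

A policy that passes $p_k$ with probability $S_k$ has value $\frac12+\frac\zeta m\sum_k\omega_kS_k$. Averaged over uniform $\omega$, the best value in $\Pi$ is thus at least $\frac12+\zeta\mu/2$.

Flipping $\omega_k$ changes the law of the data by at most $16\zeta^2n/m$ in Kullback–Leibler divergence. By Pinsker's inequality, the change in total variation is at most $\zeta\sqrt{8n/m}\le\mu/2$. The learned policy therefore has $\mathbb E[\omega_kS_k]\le\mu/4$ for each $k$, and its average shortfall is at least $\zeta\mu/4$. ∎

**Theorem 2.** *Let $H\ge3$, and let $d_1\ge\dots\ge d_{\lfloor\ln H\rfloor}\ge0$ be integers with $d_1\ge1$. There is a class with $d(s)=d_s$ for every integer $1\le s\le\ln H$, and with $\rho_n\le C\sqrt{d_1/n}$, for which every algorithm using $n$ full trajectories has worst-case shortfall at least $c\min\{1,\sqrt{D/n}\}$.*

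*Proof.* For $1\le j\le d_1$, let $k_j$ be the number of $s$ with $d_s\ge j$. Then $1\le k_j\le\ln H$ and $\sum_jk_j=\sum_sd_s$.

The observations of type $j$ are the pairs $(j,\theta)$ with $\theta\in\{0,1\}^{k_j}$. A policy chooses one string $\theta_j$ for each type. On seeing $(j,\theta)$, it halts with probability $1$ if $\theta=\theta_j$, and with probability $e^{-k_j}$ otherwise. It halts on all other observations.

Two histories ending in observations of the same type cannot be shattered. If those observations coincide, the halting probabilities always agree. If they differ, the probabilities are never both $1$. So the class has pseudo-dimension $d_1$, which bounds $\rho_n$. The strings are chosen independently, and type $j$ contributes one to $d(s)$ exactly when $s\le k_j$. Hence $d(s)=d_s$.

For each $j$ and $l\le k_j$, let $p_{jl}$ list the $2^{k_j-1}<H$ observations $(j,\theta)$ whose string has $l$-th bit $1$. If the $l$-th bit of $\theta_j$ is $1$, the policy cannot pass $p_{jl}$. Otherwise it passes with probability at least $1-2^{k_j-1}e^{-k_j}\ge1/2$. Apply Lemma 5 with $m=D$ and $\mu=1/2$. ∎

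The shortfall of Algorithm 1 is at most twice the Rademacher complexity in Theorem 1. Since $d_1\le D$, the two theorems match up to an absolute constant. For example, take $d_s=\lfloor As^{-p}\rfloor$ with a fixed $p\ge0$ and $A\ge\ln H\ge2$. The worst-case sample complexity is of order $A/\epsilon^2$ times $(\ln H)^{1-p}$ if $p<1$, times $\ln\ln H$ if $p=1$, and times $1$ if $p>1$.

## 5 Examples

We now apply these results to two families whose pseudo-dimension can be infinite.

### Noisy Threshold Rules

Let $\phi$ map histories into the unit ball of a Hilbert space, and let $f_0$ be a fixed offset function. Consider halting when a linear score exceeds a fresh noise variable with distribution function $F$:

$$\pi_w(h)=F\big(f_0(h)+\langle w,\phi(h)\rangle\big),\qquad\|w\|\le B.$$

Logistic noise gives the policies of Guan and Mišić, with their weights for all periods stacked into $w$.

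| Noise | $\Lambda_H$ | Trajectories for shortfall $\epsilon$ |
|---|---|---|
| Logistic | $1$ | $\Theta(B^2/\epsilon^2)$ |
| Standard Gaussian | $\sqrt{\ln H}$ | $\Theta(B^2\log H/\epsilon^2)$ |
| Uniform on $[0,1]$ | $H$ | $\Theta(B^2H^2/\epsilon^2)$ |

*Table 1: Minimax sample complexity of noisy threshold rules, for $B\ge1$ and small $\epsilon$.*

**Theorem 3.** *Let $B\ge1$. For each noise law in Table 1, the minimax shortfall, in the worst case over features, offsets and returns, is $\Theta(\min\{1,B\Lambda_H/\sqrt n\})$. Algorithm 1 attains it.*

*Proof.* The scores have Rademacher complexity at most $B/\sqrt n$. By Corollary 1 and (F2), the upper bound follows once we show that $F'/(F+1/H)\le C\Lambda_H$. For logistic noise, $F'\le F$. For uniform noise, $F'\le1$. For Gaussian noise, $F'(x)/F(x)\le1+|x|$ everywhere, and $HF'(x)\le1$ when $|x|\ge\sqrt{2\ln H}$.

For the lower bound, choose $x_-<x_+$ with

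$$F(x_-)=\frac1{4(H-1)},\qquad F(x_+)=\frac1{2(H-1)}.$$

On $[x_-,x_+]$, the function $\ln F$ rises by $\ln2$. Its slope there is at least $1/2$, $\max\{1/2,|x_+|\}$ and $2(H-1)$ in the three cases respectively. Each of these is at least $c\Lambda_H$, so $x_+-x_-\le\min\{2,C/\Lambda_H\}$.

Take $m=\lfloor4B^2/(x_+-x_-)^2\rfloor\ge cB^2\Lambda_H^2$ observations with orthonormal features, and let $f_0=(x_++x_-)/2$. The class can give each of these observations either score $x_\pm$ independently. Let $p_k$ repeat the $k$-th observation $H-1$ times. It is passed with probability at least $3/4$ at score $x_-$, and at most $e^{-1/2}$ at score $x_+$. Apply Lemma 5 with $\mu=1/8$. ∎

### Hard Rules with Soft Scores

A ticket buyer might purchase only when a hard rule permits it, and then with a probability set by a learned score. Such policies have the form $\mathbf 1_S(h)\,\pi_w(h)$, where $S$ ranges over a class of VC-dimension $d$ and $\pi_w$ uses logistic noise.

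Let $\psi_i:[-\infty,0]\to[0,1]$ be $\Lambda$-Lipschitz on $(-\infty,0]$, with $\psi_i(-\infty)=0$. Then

$$\psi_i\big(\ln(\mathbf 1_S\pi_w)\big)=\min\{\mathbf 1_S,\psi_i(\ln\pi_w)\}.$$

Since $\ln F$ is $1$-Lipschitz, (F2) bounds the expected Rademacher maximum of these functions on $m$ histories by $C(\sqrt d+\Lambda B)\sqrt m$.

Tests have this form with $\Lambda=1$, so $\rho_n\le C(\sqrt d+B)/\sqrt n$. On $m$ histories shattered at scale $s$, let $\psi_i$ rise linearly from $0$ at $\ln b_i-s$ to $1$ at $\ln b_i$. Then $\Lambda=1/s$ and the expected maximum is $m/2$, so $d(s)\le C(d+B^2/s^2)$. Theorem 1 now shows that

$$O\Big(\frac{d\log H+B^2+\log(2/\delta)}{\epsilon^2}\Big)$$

trajectories suffice. Only the hard rule pays for the horizon.

## 6 Discussion and Conclusion

For stochastic stopping policies, the product $d\log H$ becomes the sum $d(1)+\dots+d(\lfloor\ln H\rfloor)$. Long trajectories add statistical cost only to the extent that policies disagree about halting probabilities by large factors. The choice of randomization therefore matters, as the gap between logistic and Gaussian noise shows.

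The bound is tight for the worst class with a given sequence of dimensions, and a particular class may be easier. The absolute constants in our proof are very large, so the results identify rates and do not prescribe practical sample sizes. They also leave aside the cost of the search. Since the estimates are accurate uniformly over $\Pi$, they remain valid for whichever policy a search heuristic returns.

## References

- N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44, 1997.
- S. Becker, P. Cheridito and A. Jentzen. Deep optimal stopping. *Journal of Machine Learning Research*, 20, 2019.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- B. Edelman, S. Goel, S. Kakade and C. Zhang. Inductive biases and variable creation in self-attention mechanisms. In *ICML*, 2022.
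- D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.
- K. Goel, C. Dann and E. Brunskill. Sample efficient policy search for optimal stopping domains. In *IJCAI*, 2017.
- X. Guan and V. Mišić. Randomized policy optimization for optimal stopping. arXiv:2203.13446, 2022.
- M. Kearns, Y. Mansour and A. Ng. Approximate planning in large POMDPs via reusable trajectories. In *NIPS*, 1999.
- P. Lewis and G. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. *Naval Research Logistics Quarterly*, 26, 1979.
- N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.
- S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152, 2003.
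- M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics*, 164, 2006.
- S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *Journal of Machine Learning Research*, 13, 2012.
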